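\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RA}{\mathcal{RA}}

\title{Reach-Avoid Value Functions That Are Exact, Contractive and Lipschitz for Every Discount Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study \emph{infinite-horizon reach-avoid zero-sum games} in $\R^n$. Li, Lee, Sojoudi and Tomlin found a discounted value function that has a contracting Bellman backup and is positive exactly on the reach-avoid set. Its Lipschitz continuity requires the discount factor to be small relative to the Lipschitz constant of the dynamics. We remove this requirement by adding one minimization to the backup. For every discount factor and all continuous dynamics, the new backup is a contraction, and its fixed point is exact and $1$-Lipschitz in both the state and the model. On a bounded constraint set, a value-dependent discount brings the fixed point within a factor $1-\epsilon$ of the \emph{robustness radius}, the size of the perturbations that a controller can withstand, at every state. Value iteration then has error $O(k^{-1/n})$. We prove that no equally stable value function can be guaranteed to be larger than this radius, and that no deterministic method based on state-value backups achieves a better rate with a comparable value. Finally, we extend exactness, contraction and Lipschitz continuity to stochastic games, for all probability thresholds at once.
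\end{abstract}

\section{Introduction}

A vehicle changing lanes and an aircraft on approach must both arrive in a desired region without passing through an unsafe one, and they must do so in spite of disturbances. Treating the disturbance as an opponent leads to the \emph{reach-avoid} zero-sum game. Hamilton-Jacobi methods solve it by computing a value function whose sign identifies the winning states \cite{margellos,fisac15}.

Over an infinite horizon, the classical Bellman equation of this game has many solutions. Discounting restores uniqueness, but the backups of \cite{fisac19,hsu} recover the true set only as the discount factor $\gamma$ tends to one. The same limit is used for stochastic systems \cite{xueong}. Li, Lee, Sojoudi and Tomlin \cite{li22} avoided it in the deterministic game. Their value function $V$ is the fixed point of a $\gamma$-contraction and is positive exactly on the reach-avoid set. It is Lipschitz continuous if $\gamma L_f<1$, where $L_f$ is the Lipschitz constant of the dynamics. This function has since been used for certified learning \cite{li25} and bounded by finite abstractions \cite{tabbara}, and it has continuous-time counterparts \cite{ligong,elhajj}.

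Two difficulties remain. The first is the condition $\gamma L_f<1$, which is retained in \cite{li25} and, in its continuous-time form, in \cite{ligong}. Without it $V$ can fail to be Lipschitz, and small errors in the state are amplified without bound.

The second is the size of the value. Meeting the condition by lowering $\gamma$ makes $V$ exponentially small in the time needed to reach the target, so that its sign is lost in numerical error. Theiler and Kantaros \cite{theiler} show that exponential decay is shared by all exact stationary $\gamma$-contractions for safety problems that read only the current margin and the successor's value. A Lipschitz bound is therefore most useful when it comes with a lower bound on the value.

In this paper, we address both difficulties and make three contributions. First, we construct a value function that is exact, contractive and $1$-Lipschitz for every $\gamma\in(0,1)$, with no Lipschitz assumption on the dynamics. It is also $1$-Lipschitz in the model, so model errors do not accumulate over the horizon. Second, we bound this function from below by the robustness radius, up to a factor $1-\epsilon$ for a suitable discount, and prove matching limits on both its size and its speed of computation. The limit on speed covers nonlocal, nonstationary and vector-valued backups. Third, we extend the construction to stochastic games without sending $\gamma$ to one.

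Several ingredients are borrowed. Our extra minimization is the level sum of Seeger and Volle \cite{seeger}. For uncontrolled maps, measuring a pseudo-orbit by its largest jump underlies Pageault's Conley barriers and the Lipschitz Lyapunov functions built from them \cite{pageault}. Wang and Blanchet \cite{wang} show that Wasserstein robustness makes the value of a problem with cumulative reward Lipschitz. In our construction, by contrast, the allowed perturbation vanishes with the value, which is why the \emph{nominal} winning set is preserved. The robustness radius is related to the resilience metric of \cite{aitsi} and to the distance to ill-posedness of \cite{renegar}. We also use nonlinear discounting \cite{jmn}, rounding to a finite abstraction \cite{liu}, quantile dynamic programming \cite{bellemare,lzb}, and a resisting oracle \cite{nemirovsky}. Lower bounds for set-based predecessor operations on graphs appear in \cite{chatterjee}.

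Section~\ref{sec:problem} states the problem, and Section~\ref{sec:value} constructs the value function. Section~\ref{sec:size} treats its size and optimality, Section~\ref{sec:stoch} covers stochastic games, and Section~\ref{sec:example} gives an example. Section~\ref{sec:conclusion} concludes. The proofs are collected in the Appendix.

\section{Problem Formulation}\label{sec:problem}

Let $\mathcal U$ and $\mathcal D$ be nonempty compact sets of controls and disturbances in Euclidean spaces. A \emph{model} is a triple $M=(f,r,c)$ with $f:\R^n\times\mathcal U\times\mathcal D\to\R^n$ and $r,c:\R^n\to[0,1]$. The state obeys $x_{t+1}=f(x_t,u_t,d_t)$. The target and constraint sets are $\mathcal T=\{r>0\}$ and $\mathcal C=\{c>0\}$. Real-valued $r$ and $c$ can be clipped to $[0,1]$ without changing these sets.

A model is \emph{regular} if $f$ is continuous and $r,c$ are lower semicontinuous. Models are regular unless stated otherwise. Continuity in the inputs is left implicit in \cite{li22}, where extrema over them are taken to be attained. It is automatic for finite input sets. We write $a^+=\max\{a,0\}$ and use the maximum norm $|\cdot|$ on $\R^n$. Sections~\ref{sec:value} and~\ref{sec:stoch} hold for any norm.

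A \emph{non-anticipative strategy} $\phi$ chooses each $d_t$ as a function of $u_0,\dots,u_t$. As in \cite{li22}, the reach-avoid set is
\begin{equation*}
\begin{aligned}
\RA:=\{x_0:\ &\forall\phi\ \exists\{u_t\}_{t\ge0},\ T\ge0\text{ such that}\\
&x_T\in\mathcal T\text{ and }x_0,\dots,x_T\in\mathcal C\}.
\end{aligned}
\end{equation*}
A superscript indicates the model when needed. The distance between two models with the same input sets is
\[
\Delta(M,M'):=\max\{\|f-f'\|_\infty,\|r-r'\|_\infty,\|c-c'\|_\infty\}.
\]

\begin{definition}
A rule assigning a function $F^M:\R^n\to\R$ to each model is \emph{sound} if $\{F^M>0\}\subseteq\RA^M$ for all $M$, and \emph{exact} if equality holds. It is \emph{stable} if, for all $x,x',M,M'$,
\begin{equation}\label{eq:stable}
|F^M(x)-F^{M'}(x')|\le\max\{|x-x'|,\Delta(M,M')\}.
\end{equation}
\end{definition}

\begin{problem}\label{prob}
Find an exact and stable value function that is the unique fixed point of a contracting Bellman backup and is as large as possible on $\RA$.
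\end{problem}

\section{A Lipschitz Value Function for Every Discount Factor}\label{sec:value}

In this section, we define the value function and identify its level sets. We then derive its Bellman backup and prove its stability. The discount is allowed to depend on the value.

\begin{definition}
A \emph{discount function} is a concave map $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$ and $0<\psi(s)<s$ for $s>0$. Its $t$-fold iterate is $\psi^t$, and $\psi^0$ is the identity.
\end{definition}

The usual discount is $\psi(s)=\gamma s$ with $\gamma\in(0,1)$. A discount function is nondecreasing and subadditive, so
\begin{equation}\label{eq:psi}
|\psi(a)-\psi(b)|\le\psi(|a-b|)\le|a-b|.
\end{equation}
Its only fixed point is zero, and hence $\psi^k(1)\downarrow0$.

We now let the adversary displace the state as well. A \emph{perturbing strategy} chooses $e_0\in\R^n$, and chooses $(d_t,e_{t+1})$ as a function of $u_0,\dots,u_t$. The trajectory is
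\[
y_t=x_t+e_t,\qquad x_{t+1}=f(y_t,u_t,d_t).
\]
For $s\ge0$, let $\Phi_s$ be the set of perturbing strategies that always satisfy $\psi^t(|e_t|)\le s$. Define
\begin{equation*}
\begin{aligned}
\RA_s:=\{x_0:\ &\forall\phi\in\Phi_s\ \exists\{u_t\}_{t\ge0},\ T\ge0\text{ such that}\\
&\psi^T(r(y_T))>s,\ \ \psi^t(c(y_t))>s\ \ \forall t\le T\}.
\end{aligned}
\end{equation*}
At $s=0$ no displacement is allowed, so $\RA_0=\RA$. Our value function is the level at which the controller starts to lose:
\begin{equation}\label{eq:W}
W_\psi(x):=\inf\{s\ge0:x\notin\RA_s\}.
\end{equation}
These definitions also make sense when $\psi$ is the identity. We call $\rho:=W_{\mathrm{id}}$ the \emph{robustness radius}. It measures how large $s$ can be if the controller must win with margin $s$ against a displacement of size up to $s$ at every step.

\begin{theorem}[Exactness]\label{thm:exact}
Let $\psi$ be a discount function or the identity. Then $\{W_\psi>s\}=\RA_s$ for every $s\ge0$. In particular, $\{W_\psi>0\}=\RA$.
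\end{theorem}

To compute $W_\psi$, define for $U:\R^n\to[0,1]$
\begin{align}
P[U](y)&:=\sup_u\inf_d U(f(y,u,d)),\label{eq:P}\\
H[U](y)&:=\min\big\{c(y),\max\{r(y),\psi(P[U](y))\}\big\},\label{eq:H}\\
B[U](x)&:=\inf_{y\in\R^n}\max\{|x-y|,\,H[U](y)\}.\label{eq:B}
\end{align}
For $\psi(s)=\gamma s$, the map $H$ is the backup of \cite{li22}, and $V$ is its fixed point. The additional step is \eqref{eq:B}.

\begin{theorem}[Contraction]\label{thm:bellman}
Let $\psi$ be a discount function. For all $U,U':\R^n\to[0,1]$,
\begin{equation}\label{eq:contraction}
\|B[U]-B[U']\|_\infty\le\psi(\|U-U'\|_\infty).
\end{equation}
The function $W_\psi$ is the unique fixed point of $B$, and
\[
\|B^k[U]-W_\psi\|_\infty\le\psi^k(1).
\]
Moreover, $B^k[U](x)=W_\psi(x)$ as soon as $\psi^k(1)<W_\psi(x)$.
\end{theorem}

Thus $B$ is a $\gamma$-contraction for the usual discount. Regularity is needed only to identify the fixed point with \eqref{eq:W}. For a model that is not regular, we let $W_\psi$ denote the fixed point.

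\begin{theorem}[Lipschitz continuity]\label{thm:lip}
For every discount function $\psi$ and all models $M,M'$, regular or not,
\[
|W^M_\psi(x)-W^{M'}_\psi(x')|\le\max\{|x-x'|,\Delta(M,M')\}.
\]
The same inequality holds for $\rho$ on regular models.
\end{theorem}

\begin{remark}
The bound contains neither $L_f$ nor the horizon $1/(1-\gamma)$. If a learned or discretized model $M'$ is within $\eta$ of the true one, then $\{W^{M'}_\psi>\eta\}$ is contained in $\RA^M$ and contains $\{W^M_\psi>2\eta\}$, whatever the discount.
\end{remark}

The greedy feedback attains the value from every state.

\begin{proposition}\label{prop:policy}
Let $\psi$ be a discount function, and let $\mu(y)$ maximize $\min_dW_\psi(f(y,u,d))$ over $u$. If $W_\psi(x_0)>s\ge0$, then for all disturbances and all displacements with $|e_t|\le s$, the controls $u_t=\mu(y_t)$ give $y_T\in\mathcal T$ and $y_0,\dots,y_T\in\mathcal C$ for some $T$ with $\psi^T(1)\ge W_\psi(x_0)$.
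\end{proposition}

Where the Lipschitz theorem of \cite{li22} applies, the two value functions agree up to a constant factor.

\begin{proposition}\label{prop:compare}
Let $\psi(s)=\gamma s$. Suppose that $r,c$ are $L$-Lipschitz, $f$ is $L_f$-Lipschitz in the state, and $\gamma L_f<1$. Then
\[
W_\psi\le V\le\Big(1+\frac{L}{1-\gamma L_f}\Big)W_\psi.
\]
\end{proposition}

\section{Attaining the Robustness Radius at the Optimal Rate}\label{sec:size}

In this section, we bound $W_\psi$ from below and show that the bound is best possible in two senses.

\subsection{A Lower Bound on the Value}

\begin{theorem}\label{thm:size}
Suppose that $\mathcal C\subseteq[-R,R]^n$ with $R\ge1$. For every discount function $\psi$ and every $\eta>0$,
\begin{equation}\label{eq:size}
\psi^N\big((\rho-2\eta)^+\big)\le W_\psi\le\rho,\qquad N=\lceil R/\eta\rceil^n.
\end{equation}
In particular, the following hold.

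(a) If $\psi(s)=\gamma s$, then $W_\psi\ge\frac{\rho}{2}\gamma^{(5R/\rho)^n}$ on $\RA$.

(b) Given $\epsilon\in(0,1)$, let
\begin{equation}\label{eq:psikappa}
\psi(s)=\frac{s}{(1+\kappa s^n)^{1/n}},\qquad
\kappa=\frac{\epsilon}{2}\Big(\frac{\epsilon}{5R}\Big)^n.
\end{equation}
Then $(1-\epsilon)\rho\le W_\psi\le\rho$ on $\R^n$, and the error after $k\ge1$ backups is at most $(\kappa k)^{-1/n}$.
\end{theorem}

The discount \eqref{eq:psikappa} does not depend on the dynamics, and the guarantee in (b) is multiplicative, so it holds up to the boundary of $\RA$. By Proposition~\ref{prop:policy}, one stationary feedback withstands displacements of any fixed size below $(1-\epsilon)\rho(x_0)$, from every $x_0\in\RA$.

\subsection{Optimality of the Value}

\begin{theorem}\label{thm:distance}
Let $\mathcal U$ be finite. Then
\[
\rho^M(x)=\inf\max\{|x-x'|,\Delta(M,M')\},
\]
where the infimum is over regular $M'$ and $x'\notin\RA^{M'}$. Consequently, every sound and stable rule satisfies $F^M\le\rho^M$.
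\end{theorem}

Theorem~\ref{thm:size}(b) therefore solves Problem~\ref{prob} up to the factor $1-\epsilon$ for bounded constraint sets and finite control sets.

\subsection{Optimality of the Rate}

Part (a) of Theorem~\ref{thm:size} has geometric convergence and a small guaranteed value, while part (b) has a large value and polynomial convergence. We show that this trade-off is forced.

A \emph{$(k,q)$-method} is a deterministic procedure that knows $r,c,\mathcal U,\mathcal D$ and learns about $f$ in $k$ rounds. In each round it chooses $q$ bounded functions $U:\R^n\to\R$ and receives the entire functions $P[U]$. Its memory and its computations between rounds are unrestricted. Performing $k$ steps of value iteration with $H$ or $B$, accelerated or not, is a $(k,1)$-method.

\begin{theorem}\label{thm:oracle}
Let $r(x)=\min\{1,(-x^{(1)})^+\}$, where $x^{(1)}$ is the first coordinate, $c(x)=\min\{1,(3-|x|)^+\}$, and $x^*=(1,\dots,1)$. Given $k,q\ge1$, put $K=k\lceil\log_2(2q)\rceil$. There are finite sets $\mathcal U,\mathcal D$ such that every $(k,q)$-method receives identical answers on some two dynamics $f_0,f_1$, both $1$-Lipschitz in the state, for which
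\[
x^*\notin\RA^{f_0},\qquad \rho^{f_1}(x^*)\ge K^{-1/n}/12.
\]
\end{theorem}

\begin{corollary}\label{cor:rate}
Let $F$ be a sound rule that some $(k,1)$-method approximates with uniform error at most $a_k$ on all models with the $r,c$ of Theorem~\ref{thm:oracle}. Then one of these models has
\[
F(x^*)\le2a_k\quad\text{and}\quad\rho(x^*)\ge k^{-1/n}/12.
\]
\end{corollary}

If $F\ge\beta\rho$ for a constant $\beta>0$, it follows that $a_k\ge\beta k^{-1/n}/24$. This matches Theorem~\ref{thm:size}(b) up to a factor independent of $k$. If instead $a_k=\gamma^k$, then $F\le2\gamma^{(12\rho)^{-n}}$ at $x^*$ in the model given by the corollary, so the exponent $\rho^{-n}$ in Theorem~\ref{thm:size}(a) has the right order.

\begin{remark}
The input sets in Theorem~\ref{thm:oracle} grow with $K$, the control set exponentially. The theorem counts applications of $P$ and does not cover algorithms that inspect individual transitions.
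\end{remark}

\section{Extension to Stochastic Games}\label{sec:stoch}

In this section, the dynamics are $x_{t+1}=f(x_t,u_t,d_t,w_t)$, where the $w_t$ are independent copies of a random vector $w$. We assume that $f$ is continuous in $(x,u,d)$ and Borel in $w$. The players use Borel functions of the history. The adversary also sees $u_t$, and neither player sees $w_t$ before moving. Let $v(x)$ be the supremum over control strategies of the infimum over disturbance strategies of the probability of reaching $\mathcal T$ from $x$ without leaving $\mathcal C$.

For a random variable $X\in[0,1]$ and $p\in[0,1)$, let
\[
\mathsf Q_p(X):=\min\{s\ge0:\Pr(X>s)\le p\}.
\]
Let $\mathcal F$ be the class of functions $U:\R^n\times[0,1)\to[0,1]$ that are $1$-Lipschitz in $x$ and nonincreasing in $p$. Such functions are Borel. With $\zeta$ uniform on $[0,1)$ and independent of $w$, replace \eqref{eq:P} by
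\[
P[U](y,p):=\sup_u\inf_d\mathsf Q_p\big(U(f(y,u,d,w),\zeta)\big),
\]
and apply \eqref{eq:H} and \eqref{eq:B} for each fixed $p$.

\begin{theorem}\label{thm:stoch}
For every discount function $\psi$, this backup maps $\mathcal F$ into itself and satisfies \eqref{eq:contraction}. It has a unique fixed point $W_\psi\in\mathcal F$, and the error after $k$ backups is at most $\psi^k(1)$. For every $p\in[0,1)$, the function $W_\psi(\cdot,p)$ satisfies \eqref{eq:stable}, with $\|f-f'\|_\infty$ taken over $w$ as well, and
\[
\{x:W_\psi(x,p)>0\}=\{x:v(x)>p\}.
\]
\end{theorem}

A single Lipschitz fixed point, computed with any fixed $\gamma$, thus determines the undiscounted winning probability $v$, which may itself be discontinuous.

\section{A One-Dimensional Example}\label{sec:example}

In this example, no choice of $\gamma$ makes $V$ both Lipschitz and comparable to $\rho$. Take $n=1$, no inputs, $0<\eta\le1/4$, and
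\begin{gather*}
f(x)=\min\{2x,x+\eta\},\\
r(x)=\min\{1,(x-1)^+\},\quad c(x)=\min\{1,(4-|x|)^+\}.
\end{gather*}
Then $V(0)=0$, $V(\eta)>0$, and $V(x)=\gamma V(f(x))$ on $[0,1]$. Hence $V(2^{-j}\eta)=\gamma^jV(\eta)$, so $V$ is not Lipschitz if $\gamma>1/2$. From $x=1/2$ the target is more than $1/(2\eta)$ steps away, so $V(1/2)\le2^{-1/(2\eta)}$ if $\gamma\le1/2$.

On the other hand, $\rho(1/2)=\eta$. Displacements of size $\eta$ can hold $y_t$ at $1/2$. Under displacements of size at most $s<\eta$, each step increases $y_t$ by an amount in $[\eta-s,2\eta]$, so $y_t$ enters $(1+s,2]$ while $c=1$. With the discount \eqref{eq:psikappa} for $R=4$, which does not depend on $\eta$, the function $W_\psi$ is $1$-Lipschitz and $W_\psi(1/2)\ge(1-\epsilon)\eta$.

\section{Conclusion}\label{sec:conclusion}

We constructed a reach-avoid value function with three properties: 1) it is exact, contractive and $1$-Lipschitz in the state and the model for every discount; 2) on a bounded constraint set it can be brought within any factor $1-\epsilon$ of the robustness radius, with the optimal order of convergence; and 3) the first property extends to stochastic games. The cost is one more minimization over the state in each backup. The bound on the number of backups in 2) is exponential in the dimension, as Theorem~\ref{thm:oracle} shows it must be. We have not studied neural network training with this backup.

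\section*{Appendix}

Throughout, $W_k:=B^k[0]$, and we write $\rho_k$ for $W_k$ when $\psi$ is the identity. We repeatedly use that the continuous nondecreasing maps $\psi^t$ commute with bounded suprema and infima.

\begin{lemma}\label{lem:basic}
Let $\psi$ be a discount function or the identity.

(i) For any model, regular or not, $B$ is monotone and satisfies \eqref{eq:contraction}. Each $B[U]$ is $1$-Lipschitz, and $0\le B[U]\le H[U]\le c$. Hence $W_k$ increases to a $1$-Lipschitz function $W_\infty$.

(ii) For a regular model and continuous $U$, all extrema in \eqref{eq:P} and \eqref{eq:B} are attained. Moreover, $B[W_\infty]=W_\infty$.
\end{lemma}

\begin{proof}
(i) Suprema, infima, and maxima or minima with a fixed function are monotone and nonexpansive. Together with \eqref{eq:psi}, this gives monotonicity and \eqref{eq:contraction}. The function $B[U]$ is an infimum of $1$-Lipschitz functions of $x$. Taking $y=x$ gives $B[U]\le H[U]$.

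(ii) By compactness, the extrema in \eqref{eq:P} are attained and $P[U]$ is continuous, so $H[U]$ is lower semicontinuous. Since $H[U](x)\le1$, the infimum in \eqref{eq:B} can be restricted to $|y-x|\le1$, where it is attained. It also follows that $B[U](x)$ depends only on the restriction of $U$ to the compact set
\[
\{f(y,u,d):|y-x|\le1,\ u\in\mathcal U,\ d\in\mathcal D\},
\]
and does so nonexpansively. The $W_k$ are $1$-Lipschitz, so they converge uniformly on this set. Thus $W_{k+1}(x)\to B[W_\infty](x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We show that $\RA_s=\{W_\infty>s\}$ for all $s\ge0$. This also gives $W_\psi=W_\infty$.

Suppose that $W_\infty(x_0)>s$. Choose $k$ with $W_k(x_0)>s$ and fix $\phi\in\Phi_s$. We choose the controls one at a time so that, until the game is won,
\begin{equation}\label{eq:invariant}
\psi^t(W_{k-t}(x_t))>s.
\end{equation}
This holds at $t=0$. It forces $t<k$, because $W_0=0$. By \eqref{eq:B},
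\[
W_{k-t}(x_t)\le\max\{|e_t|,H[W_{k-t-1}](y_t)\}.
\]
Since $\psi^t(|e_t|)\le s$, we obtain $\psi^t(H[W_{k-t-1}](y_t))>s$. Therefore $\psi^t(c(y_t))>s$, and either $\psi^t(r(y_t))>s$ or $\psi^{t+1}(P[W_{k-t-1}](y_t))>s$. In the first case the game is won at time $t$. In the second, a maximizing $u_t$ gives \eqref{eq:invariant} at time $t+1$ for every $d_t$. The first case must occur before time $k$. Later controls do not affect the trajectory already built, since $\phi$ is non-anticipative. Hence $x_0\in\RA_s$.

Suppose now that $W_\infty(x_0)\le s$. The adversary maintains $\psi^t(W_\infty(x_t))\le s$ as follows. It takes $y_t$ to be a minimizer in $B[W_\infty](x_t)=W_\infty(x_t)$. Then $\psi^t(|e_t|)\le s$ and $\psi^t(H[W_\infty](y_t))\le s$. If $\psi^t(c(y_t))\le s$, the controller cannot win at time $t$ or later, and the adversary continues with zero displacements and any fixed disturbance. Otherwise $\psi^t(r(y_t))\le s$, so the controller does not win at time $t$, and $\psi^{t+1}(P[W_\infty](y_t))\le s$. For every $u_t$, a minimizing $d_t$ then gives $\psi^{t+1}(W_\infty(x_{t+1}))\le s$. This strategy lies in $\Phi_s$ and defeats every control sequence, so $x_0\notin\RA_s$.
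\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bellman}]
Inequality \eqref{eq:contraction} is in Lemma~\ref{lem:basic}. Let $a\ge0$ be a constant with $U\le\max\{U',a\}$. Then $P[U]\le\max\{P[U'],a\}$, so $H[U]\le\max\{H[U'],\psi(a)\}$, and so $B[U]\le\max\{B[U'],\psi(a)\}$. Starting from $a=1$, iterating, and exchanging $U$ and $U'$, we get
\begin{equation}\label{eq:agree}
\max\{B^k[U],\psi^k(1)\}=\max\{B^k[U'],\psi^k(1)\}
\end{equation}
for all $U,U':\R^n\to[0,1]$. In particular, $\|B^k[U]-B^k[U']\|_\infty\le\psi^k(1)$. Taking $U=W_j$ and $U'=0$ shows that $W_k\to W_\infty$ uniformly. By \eqref{eq:contraction}, $W_\infty$ is a fixed point, whether or not the model is regular. Taking $U'=W_\infty$ in \eqref{eq:agree} gives the error bound, uniqueness, and the last assertion. For regular models, $W_\infty=W_\psi$ by the preceding proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
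Let $\psi$ be a discount function or the identity, and mark the objects of $M'$ by primes. Fix a finite $\eta\ge\Delta(M,M')$. We claim that, for all $k$,
\begin{equation}\label{eq:couple}
|x-x'|\le\eta\ \Longrightarrow\ W_k(x)\le W'_k(x')+\eta.
\end{equation}
This is clear for $k=0$. Assume it for $k$. Applying it to the pairs $f(y,u,d)$, $f'(y,u,d)$ gives $P[W_k]\le P'[W'_k]+\eta$. By \eqref{eq:psi}, $H[W_k]\le H'[W'_k]+\eta$. If $|x-x'|\le\eta$, then for every $y$,
\begin{multline*}
\max\{|x-y|,H[W_k](y)\}\\
\le\max\{|x'-y|,H'[W'_k](y)\}+\eta.
\end{multline*}
The infimum over $y$ gives \eqref{eq:couple} for $k+1$. Now take $\eta=\max\{|x-x'|,\Delta(M,M')\}$, let $k\to\infty$, and exchange the two models.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:policy}]
Put $a=W_\psi(x_0)$ and suppose that $\psi^t(W_\psi(x_t))\ge a$, as is true at $t=0$. Since $\psi^t(|e_t|)\le s<a$ and $W_\psi=B[W_\psi]$, we have $\psi^t(H[W_\psi](y_t))\ge a$. Hence $y_t\in\mathcal C$. Moreover, either $y_t\in\mathcal T$, or $u_t=\mu(y_t)$ gives $\psi^{t+1}(W_\psi(x_{t+1}))\ge a$. The supposed inequality implies $\psi^t(1)\ge a$, which fails for large $t$. So $\mathcal T$ is reached at a time $T$ with $\psi^T(1)\ge a$.
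\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
The iterates $V_k:=H^k[0]$ converge to $V$, and $B\le H$ gives $W_k\le V_k$. Put $\alpha=1/(1-\gamma L_f)$. We claim that, for all $s>0$,
\[
V_k(x)>(1+L\alpha)s,\quad |x-x'|\le(\alpha-1)s
\]
together imply $W_k(x')\ge s$. This is vacuous for $k=0$. Assume the claim for $k$ and its hypotheses for $k+1$. Let $|y-x'|\le s$, so that $|y-x|\le\alpha s$. Then $c(y)\ge c(x)-L\alpha s>s$. If $r(x)>(1+L\alpha)s$, then likewise $r(y)>s$. Otherwise some $u$ satisfies $V_k(f(x,u,d))>(1+L\alpha)s/\gamma$ for all $d$. Since
\[
|f(x,u,d)-f(y,u,d)|\le L_f\alpha s=(\alpha-1)s/\gamma,
\]
the claim for $k$ gives $W_k(f(y,u,d))\ge s/\gamma$ for all $d$. In both cases $H[W_k](y)\ge s$, and therefore $W_{k+1}(x')\ge s$. Taking $x'=x$ and $k\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Monotonicity and $\psi(s)\le s$ give $W_k\le\rho_k$, so $W_\psi\le\rho$.

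Cover $[-R,R]^n$ by $N$ closed cubes of radius $\eta$, and let $Z$ be the set of their centers. Let $\pi$ send each point of $\mathcal C$ to a center within distance $\eta$ and fix all other points. The model $M'=(f',r,c)$ with $f'=\pi\circ f$ is within $\eta$ of $M$. Its undiscounted iterates $\rho'_k$ vanish outside $\mathcal C$, so $\rho'_k\circ f'$ takes finitely many values.

Fix $s>0$ and let $S_k=\{z\in Z:\rho'_k(z)\ge s\}$. Then $\rho'_{k+1}(x)\ge s$ if and only if every $y$ with $|y-x|<s$ satisfies $c(y)\ge s$ and
\[
r(y)\ge s\quad\text{or}\quad\exists u\ \forall d:\ f'(y,u,d)\in S_k.
\]
Thus $S_k$ determines $\{\rho'_{k+1}\ge s\}$, and hence $S_{k+1}$, by a rule independent of $k$. The sets $S_k\subseteq Z$ increase, so $S_k=S_N$ for $k\ge N$. As $s$ was arbitrary, $\rho'_k=\rho'_{N+1}$ for $k\ge N+1$. Two applications of \eqref{eq:couple} now give
\begin{equation}\label{eq:horizon}
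\rho\le\rho'_{N+1}+\eta\le\rho_{N+1}+2\eta.
\end{equation}

Next, $\psi^k\circ\rho_{k+1}\le W_{k+1}$ for all $k\ge0$. Indeed, $\rho_1=W_1$. For $k\ge1$, move $\psi^k$ inside the undiscounted backup and use $\psi^k(s)\le s$ on the terms $|x-y|$, $c$ and $r$. By induction,
\[
\psi^k\circ\rho_{k+1}\le B[\psi^{k-1}\circ\rho_k]\le B[W_k]=W_{k+1}.
\]
Taking $k=N$ and using \eqref{eq:horizon} proves \eqref{eq:size}.

Fix $x$ with $\rho=\rho(x)\in(0,1]$. For (a), take $\eta=\rho/4$, so that $N\le(5R/\rho)^n$. For (b), the derivative $(1+\kappa s^n)^{-1-1/n}$ of \eqref{eq:psikappa} is positive and decreases from $1$, so $\psi$ is a discount function. Since $\psi(s)^{-n}=s^{-n}+\kappa$,
\[
\psi^k(s)=s(1+k\kappa s^n)^{-1/n}.
\]
This gives the error bound, by Theorem~\ref{thm:bellman}. Take $\eta=\epsilon\rho/4$. Then $N\le(5R/(\epsilon\rho))^n$ and $N\kappa\rho^n\le\epsilon/2$, so
\[
W_\psi(x)\ge(1-\epsilon/2)\rho\,(1+\epsilon/2)^{-1/n}\ge(1-\epsilon)\rho.\qedhere
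\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:distance}]
If $x'\notin\RA^{M'}$, then $\rho^{M'}(x')=0$. By Theorem~\ref{thm:lip}, the infimum is at least $s:=\rho^M(x)$.

For the converse, fix $\eta>0$ and take $\psi$ to be the identity in \eqref{eq:H}. Let $Z$ be a maximal subset of $\{H[\rho]\le s\}$ whose points are at mutual distance at least $\eta$. By Lemma~\ref{lem:basic}(ii), every point with $\rho\le s$ is within $s+\eta$ of $Z$. In particular, some $x'\in Z$ has $|x-x'|\le s+\eta$.

Let $z\in Z$ with $c(z)>s$. Then $r(z)\le s$ and $P[\rho](z)\le s$. For each $u$ we can therefore choose $d(z,u)$ and a vector $e(z,u)$ with
\[
|e(z,u)|\le s+\eta,\qquad f(z,u,d(z,u))+e(z,u)\in Z.
\]
Set $e(z,u)=0$ for the other $z\in Z$. Define $r'=(r-s)^+$, $c'=(c-s)^+$, and
\[
f'(y,u,d)=f(y,u,d)+\sum_{z\in Z}\Big(1-\frac{2|y-z|}{\eta}\Big)^{+}e(z,u).
\]
The sum is locally finite and has at most one nonzero term at each $y$. As $\mathcal U$ is finite, $M'=(f',r',c')$ is regular, and $\Delta(M,M')\le s+\eta$. At each $z\in Z$, either $c'(z)=0$, or $r'(z)=0$ and the disturbance can keep the next state in $Z$. Hence $x'\notin\RA^{M'}$. Letting $\eta\to0$ proves the formula.

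Finally, a sound rule has $F^{M'}(x')\le0$ for every pair in the infimum, so \eqref{eq:stable} gives $F^M(x)\le s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
(Construction) Put $\ell=\lceil\log_2(2q)\rceil$, $m=\lceil3K^{1/n}\rceil$ and $h=1/(3m)\ge K^{-1/n}/12$. The lattice $\{1/m,2/m,\dots,1\}^n$ has at least $2K+1$ points. Let $Z$ consist of $2K$ of them, not including $x^*$, in a fixed order. Let $\mathbf b$ be the first unit vector, $z_0=-2h\mathbf b$, and
\[
\sigma(t)=\min\{2h,(t-h)^+\}.
\]
The controls are the integers $1,\dots,K+1$ together with the subsets $S\subseteq Z$ of size $K+1$, encoded as distinct real numbers. The disturbances are $j=0,\dots,K$. Given points $z_1,\dots,z_{K+1}$, not necessarily distinct, let $f(x,S,j)$ be the $(j+1)$-th element of $S$, and let
\[
f(x,i,j)=\begin{cases}z_j,&1\le j<i,\\ z_0+\sigma(|x-z_i|)\mathbf b,&\text{otherwise.}\end{cases}
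\]
These dynamics are $1$-Lipschitz in $x$.

(Identical answers) Let $\theta(U)$ be the $(K+1)$-th largest value of $U$ on $Z$, counted with multiplicity. The best subset control has value $\theta(U)$. Hence $P[U](x)$ is the maximum of $\theta(U)$ and the terms
\begin{equation}\label{eq:terms}
\min\{U(z_0+\sigma(|x-z_i|)\mathbf b),U(z_1),\dots,U(z_{i-1})\}
\end{equation}
for $1\le i\le K+1$. Call $z\in Z$ \emph{low} for $U$ if $U(z)\le\theta(U)$. At least half of the points of $Z$ are low. If $z_j$ is low for $U$, then the terms \eqref{eq:terms} with $i>j$ are at most $\theta(U)$. In that case the whole function $P[U]$ is determined by $z_1,\dots,z_j$.

We choose $z_1,\dots,z_K\in Z$ in order while running the method, $\ell$ points per round. By averaging, any finite family of functions has a point of $Z$ that is low for at least half of its members. Given the $q$ functions of a round, choose such a point, discard the functions for which it is low, and repeat. After $\ell$ choices at most $q2^{-\ell}<1$ functions remain. The points chosen so far therefore determine all answers of this round, and hence the next queries. After $k$ rounds, $z_1,\dots,z_K$ are fixed, and no answer depends on $z_{K+1}$. Define $f_1$ by $z_{K+1}=x^*$ and $f_0$ by $z_{K+1}=z_K$.

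(Winning under $f_1$) Allow displacements of size at most $s<h$, and start at $x_0=z_{K+1}$. When $x_t=z_i$ with $i\ge1$, play $u_t=i$. Since $\sigma(|y_t-z_i|)=0$, the next state is some $z_j$ with $j<i$. Eventually $x_T=z_0$, and then $r(y_T)\ge2h-s>s$. Along the way $|y_t|\le2$, so $c(y_t)=1$. Thus $\rho^{f_1}(x^*)\ge h$.

(Losing under $f_0$) Let $Y=\{0,x^*\}\cup(Z\setminus\{z_1,\dots,z_K\})$. It contains no target point, and each of its points is at distance at least $3h$ from $z_1,\dots,z_{K+1}$. From a point of $Y$, an integer control is answered by $j=0$, which leads to $z_0+2h\mathbf b=0\in Y$. A subset control has $K+1$ elements, so the disturbance can select one in $Y$. Hence $x^*\notin\RA^{f_0}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Apply Theorem~\ref{thm:oracle} with $q=1$, so that $K=k$. The method returns the same estimate for $f_0$ and $f_1$. Therefore $F^{f_1}(x^*)\le F^{f_0}(x^*)+2a_k\le2a_k$.
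\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stoch}]
(Contraction and stability) The quantile $\mathsf Q_p(X)$ is nonincreasing in $p$, so $B$ preserves $\mathcal F$, and $\mathcal F$ is closed under pointwise limits. The quantile is monotone in $X$. For a constant $a\ge0$, the inequality $X\le X'+a$ implies $\mathsf Q_p(X)\le\mathsf Q_p(X')+a$, and $X\le\max\{X',a\}$ implies $\mathsf Q_p(X)\le\max\{\mathsf Q_p(X'),a\}$. These facts give the inequalities for $P$ used in proving \eqref{eq:contraction}, \eqref{eq:agree} and \eqref{eq:couple}. Those proofs therefore apply, with each induction carried out for all $p$ together. In particular, $W_k=B^k[0]$ increases to the unique fixed point.

(Level sets of the iterates) We use the following fact \cite[Prop.~7.33]{bertsekas}: if $g$ is lower semicontinuous on $E\times\mathcal D$ with $E$ metrizable, then $\min_dg(\cdot,d)$ is lower semicontinuous and is attained by a Borel selector. Define $v_0=0$ and
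\begin{align*}
g_k(y,u,d)&=\mathbb E\,v_k(f(y,u,d,w)),\\
v_{k+1}(y)&=\mathbf 1_{\mathcal C}(y)\max\{\mathbf 1_{\mathcal T}(y),\sup_u\min_dg_k(y,u,d)\}.
\end{align*}
The sets $\mathcal C,\mathcal T$ are open. By Fatou's lemma and induction, $v_k$ and $g_k$ are lower semicontinuous. They increase to lower semicontinuous limits $v_\infty$ and $g_\infty$, and $g_\infty=\mathbb E\,v_\infty(f)$.

We claim that $W_k(x,p)>0$ if and only if $v_k(x)>p$. This holds for $k=0$. Assume it for $k$, and put $X=W_k(f(y,u,d,w),\zeta)$. For $s\ge0$ we have $\mathsf Q_p(X)>s$ if and only if $\Pr(X>s)>p$. By Fatou's lemma this is an open condition on $(y,u,d)$, so $\mathsf Q_p(X)$ is lower semicontinuous. Also,
\[
\Pr(X>0)=\Pr\big(\zeta<v_k(f(y,u,d,w))\big)=g_k(y,u,d).
\]
The minima over $d$ of both $\mathsf Q_p(X)$ and $g_k$ are attained. It follows that $H[W_k](y,p)>0$ if and only if $v_{k+1}(y)>p$. The function $H[W_k](\cdot,p)$ is lower semicontinuous, so the infimum in \eqref{eq:B} is attained, and $B[W_k](\cdot,p)$ has the same zeros. This proves the claim. Thus $W_\psi(x,p)>0$ if and only if $v_\infty(x)>p$.

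(The limit is the value) The function $\min_dg_j$ is lower semicontinuous in $(y,u)$. Its supremum over $u$ can therefore be taken over a fixed countable dense set, which yields a Borel selector that is optimal to within any given $\delta>0$. Use the selector for $j=k-1-t$ at time $t<k$. By backward induction, the controller wins with probability at least $v_k(x)-k\delta$ against every disturbance strategy. Hence $v\ge v_\infty$.

Conversely, let $y\in\mathcal C\setminus\mathcal T$ and $u\in\mathcal U$. The sets $\{d:g_k(y,u,d)\le v_\infty(y)\}$ are nonempty, compact and nested, so $\min_dg_\infty(y,u,d)\le v_\infty(y)$. Let the adversary use a Borel minimizer of $g_\infty$, and let $\tau$ be the first time at which the state is outside $\mathcal C\setminus\mathcal T$. Under every control strategy, $v_\infty(x_{\min\{t,\tau\}})$ is a nonnegative supermartingale, and it equals one once the game is won. The probability of winning by any given time is thus at most $v_\infty(x)$. Hence $v\le v_\infty$.
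\end{proof}

\end{document}
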